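\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\Ka}{K^{\mathrm{a}}}

\begin{document}

\title{The Exact Order of $\alpha$ for a Class of $\alpha$-Potential\\ Stochastic Differential Games with Controlled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
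We determine, up to constant factors, the least $\alpha$ for which a symmetric open-loop stochastic differential game with a large number $N$ of players is an $\alpha$-potential game. The states are decoupled scalar diffusions with controlled drift and volatility, the actions are bounded, and each cost averages a smooth kernel over $r$-tuples of players. Either the game is a potential game, or the least $\alpha$ has exact order $N^{-\ell/2}$. Here $\ell$ is the number of idiosyncratic noises that must be made public before the $r$-player game loses its potential. Every integer $\ell\geq0$ occurs, so the BSDE estimate of Guo, Li and Zhang can be sharp in order and can also be too large by an arbitrarily high power of $N$. For their coupled linear-quadratic game, with bounded actions and drift control of strength $\beta\leq1$, the worst-case order is $\beta+N^{-1/2}$, and it is attained by identical players.
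\end{abstract}

\tableofcontents

\section{Introduction}

Nash equilibrium (NE) \cite{Nash} is the basic solution concept for non-cooperative games. It is hard to compute when many players interact through stochastic dynamics. This explains the interest in games whose equilibria can be found by solving one optimization problem.

\paragraph{Potential games.}
In a potential game \cite{MS}, a single function records the change in cost caused by every unilateral deviation. Monderer and Shapley showed that such a function exists exactly when these changes add up to zero around every closed path of four deviations. The distance of a finite game from the potential games was studied in \cite{COP}.

\paragraph{$\alpha$-potential games.}
An $\alpha$-potential function \cite{GLMSW,GLZ1} records each change in cost up to an error $\alpha$, and its minimizers are $\alpha$-NEs. The best guarantee that this reduction offers for an $N$-player game is the least admissible $\alpha$, which we denote by $\alpha_N$.

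\paragraph{Estimation of $\alpha$.}
For differential games, \cite{GLZ1} bounds $\alpha_N$ from above by the asymmetry of the second derivatives of the costs. Guo, Li and Zhang \cite{GLZ} use backward stochastic differential equations (BSDEs) to extend this estimate to controlled diffusion coefficients. Their bound has the form
\begin{equation}\label{old}
\alpha_N\leq C\max_i\sum_{j\neq i}\tilde C^{i,j},
\end{equation}
where $\tilde C^{i,j}$ includes the supremum norms of the mixed derivatives of the difference between the costs of players $i$ and $j$. Further upper bounds are known for distributed games \cite{GLZ2,PZ}, linear-quadratic (LQ) games \cite{HS} and closed-loop games \cite{LZ}. For symmetric games with decoupled controlled diffusions, Guo, Wang and Zhang \cite{GWZ} construct a particular $\alpha$-potential function. They prove that its parameter vanishes as $N\to\infty$ if and only if the standard conditions for a potential mean field game hold.

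These results concern particular constructions. We ask how much smaller $\alpha$ can be when all $\alpha$-potential functions are allowed.

\paragraph{Our results.}
Consider symmetric games with decoupled scalar dynamics and bounded actions, whose costs average a smooth kernel $K$ over $r$-tuples of states. As in \cite{GLZ}, a control may depend on the noises of all players. Let $c_s(K)$ be the largest violation of the Monderer--Shapley condition in the $r$-player game when at most $s$ idiosyncratic noises are public. Theorem \ref{main} shows that, for large $N$,
\begin{equation}\label{intro}
\alpha_N\asymp c_0(K)+N^{-1/2}c_1(K)+\cdots+N^{-(r-1)/2}c_{r-1}(K),
\end{equation}
uniformly on finite-dimensional spaces of kernels.

If $c_0(K)>0$, a bound of order one cannot be improved. Otherwise $\alpha_N$ vanishes or decays like an integer power of $N^{-1/2}$. Every such power occurs in a game that satisfies the hypotheses of \cite{GLZ} and for which the right side of (\ref{old}) does not decay (Example \ref{ex}). For Brownian motions with controlled volatility and terminal costs, the exponent can be read from the Taylor expansion of the kernel (Corollary \ref{vol}).

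The scale $N^{-1/2}$ also appears with coupled dynamics. For the LQ game in \cite[Example 4.2]{GLZ}, with bounded actions and drift control of strength $\beta\leq1$, the worst-case order of $\alpha_N$ is $\beta+N^{-1/2}$ (Theorem \ref{lq}). This corrects two statements made there: that equal cost weights give $\alpha=0$, and that $\alpha\to0$ in general.

\paragraph{Our approach.}
We represent each state path by a random vector in a Hilbert space and isolate the part whose mean the player cannot move. That part is a stochastic integral against her own noise alone, even if her control depends on all the noises. Each occurrence of it in the kernel gains a factor $N^{-1/2}$, in analogy with Hoeffding's theory of $U$-statistics \cite{Hoe}, although the states here are not independent. The main estimate shows that this gain survives along every closed path of deviations. For the lower bound, one group of players reacts to the fluctuations of other groups. We detect the effect with complex Riesz products, a device from \cite{SZ}. Full and private information have been compared for cooperative control in \cite{JL}.

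\paragraph{Organization.}
Section \ref{s2} introduces the games and the quantities $c_s$. Section \ref{s3} gives the martingale representation, and Section \ref{s4} states the estimates of $\alpha$ with examples. The main results are proved in Section \ref{s5} and the technical lemmas in Appendix \ref{s6}.

\section{Mathematical Set-up and Preliminaries}\label{s2}

\paragraph{Notation.}
Let $I_N=\{1,\dots,N\}$ and $(N)_k=N(N-1)\cdots(N-k+1)$. Let $W^0,W^1,\dots,W^N$ be independent Brownian motions on $[0,T]$, where $W^0$ is the common noise. They generate the augmented filtration $\mathbb F=(\F_t)$, and $W^i$ alone generates $(\F^i_t)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and use Hilbert tensor products. The relation $a_N\asymp b_N$ means $C^{-1}b_N\leq a_N\leq Cb_N$ for large $N$. Constants $c,C>0$ never depend on $N$ or on the controls.

\paragraph{Mathematical setup and assumptions.}
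Let $U$ be a compact interval. Every player chooses from the set $\mathcal A$ of $U$-valued $\mathbb F$-progressively measurable processes. Her state solves
\begin{equation}\label{sde}
\dd X_{t,i}=b(t,X_{t,i},u_{t,i})\,\dd t+\sigma(t,X_{t,i},u_{t,i})\,\dd W^i_t,\qquad X_{0,i}=x_0\in\R .
\end{equation}
Fix $r\geq2$. For $N\geq r$, her cost is
\begin{equation}\label{cost}
V_i(\bu)=J_i(u_i)+\frac1{(N-1)_{r-1}}\sum_{j_2,\dots,j_r}\E\big[K(X_i,X_{j_2},\dots,X_{j_r})\big].
\end{equation}
The sum runs over distinct indices in $I_N\setminus\{i\}$, the functional $J_i:\mathcal A\to\R$ is arbitrary, and the \emph{kernel} is
\[
K(X_1,\dots,X_r)=\int_0^Tf(t,X_{t,1},\dots,X_{t,r})\,\dd t+g(X_{T,1},\dots,X_{T,r}).
\]
The following assumptions are in force for the game (\ref{sde})--(\ref{cost}).
\begin{enumerate}
\item[\textbf{(A1)}] The functions $b,\sigma$ are measurable, Lipschitz in $(x,u)$ uniformly in $t$, and bounded on $[0,T]\times\{0\}\times U$.
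\item[\textbf{(A2)}] The functions $f,g$ are smooth in $x\in\R^r$ and symmetric in $x_2,\dots,x_r$. They may depend, jointly measurably, on $W^0$. There are $q\geq0$ and $\Lambda\in L^2(\F^0_T)$ such that $|\partial_x^af|+|\partial_x^ag|\leq\Lambda(1+|x|)^q$ for all $a\in\{0,1,2\}^r$.
\end{enumerate}
Random kernels allow for a common noise that is added to the states inside the costs, as in \cite[Example 4.3]{GLZ}.

\paragraph{The least $\alpha$ and closed paths.}
Let $\alpha_N$, or $\alpha_N(K)$, be the infimum of all $\alpha$ for which some $\Phi:\mathcal A^N\to\R$ satisfies
\[
\big|V_i(u_i',u_{-i})-V_i(\bu)-\Phi(u_i',u_{-i})+\Phi(\bu)\big|\leq\alpha\qquad\text{for all }i,\ \bu,\ u_i'.
\]
A \emph{path} of length $L$ is a sequence $\gamma=(\bu^0,\dots,\bu^L)$ in which step $\lambda$ changes only the control of one player $i_\lambda$. Its \emph{circulation} is
\[
\mathcal C(\gamma)=\sum_{\lambda=1}^L\big[V_{i_\lambda}(\bu^\lambda)-V_{i_\lambda}(\bu^{\lambda-1})\big].
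\]
The path is \emph{closed} if $\bu^L=\bu^0$. A \emph{square} of players $i,j$ is a closed path
\[
(u_i',u_j')\to(u_i',u_j)\to(u_i,u_j)\to(u_i,u_j')\to(u_i',u_j'),
\]
with all other controls fixed. By \cite[Theorem 2.8]{MS}, a game with arbitrary strategy sets has a potential if and only if every square has zero circulation. The quantitative form below is the classical duality between potentials and cycle means; see \cite{Karp} for finite graphs.

\begin{lemma}\label{cycle}
In any $N$-player game, $\alpha_N=\sup|\mathcal C(\gamma)|/L$, where $\gamma$ runs over closed paths. Restricting to $L\leq3N$ reduces this supremum by a factor of at most $6$.
\end{lemma}

Thus $\alpha_N$ is a seminorm in the costs, and adding a potential game does not change it. In particular we may take $J_i=0$.

\paragraph{Public noises.}
Consider a square of players $1,2$ in the game with $N=r$. For $S\subset I_r$, call it \emph{$S$-public} if the controls of each player $k$ are adapted to the filtration generated by $W^0$, $W^k$ and $(W^j)_{j\in S}$.

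\begin{definition}
For $0\leq s\leq r-1$, let $c_s(K)$ be the supremum of $|\mathcal C(\gamma)|$ over all $S$-public squares with $|S|\leq s$. The \emph{rank} of $K$ is $\ell=\min\{s:c_s(K)>0\}$, with $\ell=\infty$ if there is no such $s$.
\end{definition}

The numbers $c_0\leq\cdots\leq c_{r-1}$ are finite seminorms in $K$ and do not involve $N$.

\section{Martingale Representation of the Circulation}\label{s3}

Fix a finite-dimensional linear space $\mathcal K$ of kernels satisfying (A2), and a constant control $u^\circ\in U$.

\subsection{The processes $\sm$ and $\sn$}

We first write the kernels as multilinear forms.

\begin{lemma}\label{feature}
There are a separable Hilbert space $H$, a unit vector $e\in H$, and a functional $F$ of the state path such that the $H$-valued random variables $F_i^u=F(X_i^u)$ have the following properties.
\begin{enumerate}
\item[(i)] $\langle F_i^u,e\rangle=1$ and $\E F_i^{u^\circ}=e$.
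\item[(ii)] For every $p<\infty$, the map $u\mapsto F_i^u$ is bounded and continuous from $\mathcal A\subset L^2(\dd t\otimes\dd\mathbb P)$ to $L^p(\Omega;H)$.
\item[(iii)] Each $K\in\mathcal K$ has a representative in $\mathbb H=L^2(\F_T^0;H^{\otimes r})$, again denoted by $K$, with
\[
K(X_{j_1},\dots,X_{j_r})=\langle K,F_{j_1}\otimes\cdots\otimes F_{j_r}\rangle\quad\text{a.s.}
\]
The representative is linear in $K$ and symmetric in slots $2,\dots,r$.
\end{enumerate}
\end{lemma}

Write $\|K\|$ for the norm in $\mathbb H$. Let $\Ka$ be $K$ minus $K$ with its first two slots exchanged. In a square of players $j_1,j_2$, all terms of (\ref{cost}) that omit one of them cancel. Hence its circulation is
\begin{equation}\label{square}
\frac{r-1}{(N-1)_{r-1}}\sum_{j_3,\dots,j_r}\langle\Ka,\Theta_{\bj}\rangle_{\mathbb H},
\end{equation}
where the indices in $\bj=(j_1,\dots,j_r)$ are distinct and
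\begin{equation}\label{theta}
\Theta_{\bj}=\E\Big[\big(F_{j_1}^{u_{j_1}}-F_{j_1}^{u'_{j_1}}\big)\otimes\big(F_{j_2}^{u_{j_2}}-F_{j_2}^{u'_{j_2}}\big)\otimes F_{j_3}^{u_{j_3}}\otimes\cdots\otimes F_{j_r}^{u_{j_r}}\,\Big|\,\F^0_T\Big].
\end{equation}
For $N=r$, formula (\ref{square}) equals $\langle\Ka,\Theta_{\bj}\rangle_{\mathbb H}$.

We shall often use \emph{locality}: if two controls agree on an event, then so do the corresponding states. This follows from pathwise uniqueness up to the first time the controls differ.

Call a control of player $i$ \emph{private} if it is $(\F^i_t)$-adapted. A private control can be copied to another player by using the same functional of her noise. Define
\[
M_t=\overline{\operatorname{span}}\big\{\E[F_i^v-F_i^{v'}]:\ v,v'\text{ private},\ v=v'\text{ on }[0,t]\big\},\qquad M=\R e\oplus M_0 .
\]
These spaces do not depend on $i$, and $M_t\subset M_0\perp e$. If $v,v'$ are private and agree on $[0,t]$, then
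\begin{equation}\label{star}
\E[F_i^v-F_i^{v'}\mid\F_t]\in M_t\quad\text{a.s.}
\end{equation}
Indeed, for $E\in\F^i_t$ the control $w=1_Ev+1_{E^c}v'$ is private, and $1_E(F_i^v-F_i^{v'})=F_i^w-F_i^{v'}$.

Let $P$ be the orthogonal projection onto $M$, and put
\[
\sm_i^u=PF_i^u,\qquad \sn_i^u=P^\perp F_i^u .
\]
The next result says that the driverless BSDE with terminal value $\sn_i^u$ starts from zero and uses only the noise $W^i$.

\begin{proposition}\label{mart}
For every $u\in\mathcal A$ there is a square integrable $\mathbb F$-progressively measurable process $Z$ such that $\sn_i^u=\int_0^TZ_t\,\dd W^i_t$.
\end{proposition}

\subsection{Probes}

We next reduce all squares to configurations in which a single player reacts, at a single time, to the noises of others.

\begin{definition}\label{probe}
A \emph{probe} consists of:
\begin{itemize}
\item a time $t$, an \emph{observer} $o\in I_r$, and a set $S\subset I_r\setminus\{o\}$;
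\item events $E_0\in\F^0_t$ and $E_k\in\F^k_t$ for $k\in S$, with $\eta_k=1_{E_k}-\mathbb P(E_k)$;
\item for each $k\in I_r$, either a difference $G_k=F_k^{v_k}-F_k^{v_k'}$ with $v_k,v_k'$ private, or $G_k=F_k^{u^\circ}$.
\end{itemize}
We require that $G_1,G_2,G_o$ are differences and that $v_o=v_o'$ on $[0,t]$. The \emph{order} of the probe is $|S|$. Its \emph{tensor} is $\tau=1_{E_0}\,z_1\otimes\cdots\otimes z_r\in\mathbb H$, where $z_k=\E[\eta_kG_k]$ for $k\in S$ and $z_k=\E G_k$ otherwise.
\end{definition}

Let $\mathcal T_s$ be the closed span of the tensors of probes of order at most $s$. For $S\subset I_r$, let $\Pi_S$ act as $P^\perp$ on the slots in $S$ and as $P$ on the others. The projections $\Pi_S$ sum to the identity.

\begin{proposition}\label{structure}
(i) For every $N$ and all controls in $\mathcal A$, we have $\Pi_S\Theta_{\bj}\in\mathcal T_{|S|}$ and $\Pi_{I_r}\Theta_{\bj}=0$.

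(ii) $c_s(K)=0$ if and only if $\Ka\perp\mathcal T_s$.
\end{proposition}

\section{Estimation of $\alpha$}\label{s4}

We begin with the estimate along paths. For $J\subset I_N$ and $0\leq s\leq d\leq r$, put
\[
\Sigma_{s,d}(\bu;J)=\sum_{j_1,\dots,j_d\in J\text{ distinct}}\sn_{j_1}\otimes\cdots\otimes\sn_{j_s}\otimes\sm_{j_{s+1}}\otimes\cdots\otimes\sm_{j_d},
\]
where the factors are evaluated at $\bu$ and $\Sigma_{0,0}=1$. For a path $\gamma$ and $s\geq1$, put
\[
\mathcal I_{s,d}(\gamma;J)=\sum_{\lambda:\,i_\lambda\in J}\big(\sn^{\lambda}_{i_\lambda}-\sn^{\lambda-1}_{i_\lambda}\big)\otimes\Sigma_{s-1,d-1}(\bu^\lambda;J\setminus\{i_\lambda\}),
\]
where $\sn_j^\lambda$ is the value of $\sn_j$ at $\bu^\lambda$.

\begin{lemma}\label{path}
Let $2\leq p<\infty$ and let $\gamma$ have length $L\leq3N$. Then
\[
\|\Sigma_{s,d}(\bu;J)\|_p\leq C_pN^{d-s/2},\qquad\|\mathcal I_{s,d}(\gamma;J)\|_p\leq C_p\,\delta\,N^{d-s/2},
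\]
with $\delta=(L/N)^{1/2}$. If $\gamma$ is closed, the second bound also holds with $\delta=L/N$.
\end{lemma}

The next two propositions give the upper and the lower bound.

\begin{proposition}\label{upper}
Let $K\in\mathcal K$ and $0\leq\ell\leq r-1$. If $c_s(K)=0$ for all $s<\ell$, then $\alpha_N(K)\leq C\|K\|N^{-\ell/2}$. If $c_{r-1}(K)=0$, the game is a potential game for every $N\geq r$.
\end{proposition}

\begin{proposition}\label{lower}
Let $\tau$ be the tensor of a probe of order $s$. There is a constant $C$ with the following property. For every $\varepsilon\in(0,1/(2r)]$ there are $C_\varepsilon$ and $N_\varepsilon$ such that
\[
|\langle\Ka,\tau\rangle_{\mathbb H}|\leq C_\varepsilon N^{s/2}\alpha_N(K)+C\varepsilon\|K\|\qquad\text{for all }K\in\mathcal K,\ N\geq N_\varepsilon .
\]
\end{proposition}

\begin{theorem}\label{main}
Assume (A1), and let $\mathcal K$ be a finite-dimensional linear space of kernels satisfying (A2). There are $C$ and $N_0$ such that the game (\ref{sde})--(\ref{cost}) satisfies
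\[
C^{-1}\sum_{s=0}^{r-1}N^{-s/2}c_s(K)\ \leq\ \alpha_N(K)\ \leq\ C\sum_{s=0}^{r-1}N^{-s/2}c_s(K)
\]
for all $K\in\mathcal K$ and $N\geq N_0$. In particular, $\alpha_N(K)\asymp N^{-\ell/2}$ if $K$ has finite rank $\ell$. If the rank is infinite, the game is a potential game for every $N\geq r$.
\end{theorem}

If $\ell\geq1$, formula (\ref{square}) shows that the $N$-player game has an exact potential when each player sees only $W^0$ and her own noise. The error $N^{-\ell/2}$ is then due entirely to information about the other players.

Uniformity in $K$ lets us treat costs that are polynomials in the empirical measure.

\begin{corollary}\label{emp}
Assume (A1)--(A2), and replace the average in (\ref{cost}) by the average over all $(j_2,\dots,j_r)\in I_N^{r-1}$. Then either $\alpha_N=0$ for all large $N$, or $\alpha_N\asymp N^{-\kappa/2}$ for an integer $\kappa\geq0$.
\end{corollary}

For pure volatility control, the rank is explicit.

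\begin{corollary}\label{vol}
Let $\dd X_{t,i}=u_{t,i}\,\dd W^i_t$, $x_0=0$ and $U=[u_-,u_+]$ with $0\leq u_-<u_+$. Let $f=0$, let $g$ be deterministic and satisfy (A2), and set
\[
h(x)=g(x_1,x_2,x_3,\dots,x_r)-g(x_2,x_1,x_3,\dots,x_r).
\]
For $a\in\{1,2\}^2\times\{0,1,2\}^{r-2}$, let $h_a$ be the restriction of $\partial^ah$ to $\{x:x_k=0\text{ whenever }a_k\leq1\}$. Then the rank is the least number of entries equal to $1$ in an index $a$ with $h_a\not\equiv0$. It is infinite if there is no such index. In particular, for $r=2$,
\[
\alpha_N\asymp\begin{cases}1&\text{if }\partial_1^2\partial_2^2h\not\equiv0,\\ N^{-1/2}&\text{if }\partial_1^2\partial_2^2h\equiv0\text{ and }\partial_1\partial_2h\not\equiv0,\\ 0&\text{if }\partial_1\partial_2h\equiv0.\end{cases}
\]
\end{corollary}

\begin{example}[Every exponent occurs]\label{ex}\upshape
Let $b=0$, $\sigma=\cos x\,\sin u$, $U=[0,1]$ and $x_0=0$. The states are martingales with values in $[-\pi/2,\pi/2]$. Let $f=0$ and
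\[
g(x)=x_1^2x_2\cdots x_r\prod_{k=1}^r\phi(x_k),\qquad\phi\in C_c^\infty(\R),\quad\phi=1\text{ on }[-2,2].
\]
This game satisfies the assumptions of \cite{GLZ}. We claim that its rank is $r-1$.

On the range of the states, $h=(x_1^2x_2-x_1x_2^2)x_3\cdots x_r$. If $|S|\leq r-2$, each of the two monomials is linear in some $x_k$ with $k\notin S$. Conditioning on all noises except $W^k$ shows that it has mean zero under $S$-public controls. Hence $c_{r-2}=0$.

Now take $u_1'=u_2'=0$ and $u_k=1$ for $k\geq2$. Let $u_1=1_B1_{(T/2,T]}$, where $B=\{X_{T/2,k}>0\text{ for all }k\geq2\}$. The circulation of this square is a positive multiple of $\prod_{k\geq2}\E[X_{T/2,k}^+]>0$. The claim follows, and
\[
\alpha_N\asymp N^{-(r-1)/2}.
\]
On the other hand, the terminal costs $g_i$ of the $N$-player game satisfy $\partial^2_{x_ix_j}(g_i-g_j)=2(r-1)/(N-1)$ at the point with $x_j=0$ and all other coordinates equal to $1$. So the sum in (\ref{old}) is at least $2(r-1)$ for every $N$.
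\end{example}

\begin{remark}\upshape
The loss can lie in the usual $\alpha$-potential function itself. In Corollary \ref{vol}, take $U=[0,1]$, $J_i=0$ and $g=x_1x_2^2$, so that $\alpha_N\asymp N^{-1/2}$. The formula in \cite[Lemma 2.1]{GLZ}, with base point $0$, gives $\Phi=\frac13\sum_jV_j$. Let all players $j\geq2$ use $1_{\{W^1_{T/2}>0\}}1_{(T/2,T]}$, and let player $1$ switch from $0$ to $1$. Then $V_1$ increases by $c=\frac T2\E[(W^1_{T/2})^+]$ and the other costs are unchanged. Thus $\Phi$ makes the error $2c/3$ for every $N$.
\end{remark}

We finally turn to the coupled LQ game of \cite[Example 4.2]{GLZ}. With $\bar X=N^{-1}\sum_jX_j$, it reads
\begin{equation}\label{lqgame}
\begin{aligned}
\dd X_i&=(A_iX_i+\bar A_i\bar X+B_iu_i+b_i)\,\dd t+(C_iX_i+\bar C_i\bar X+D_iu_i+\sigma_i)\,\dd W^i,\\
V_i&=\tfrac12\E\Big[\int_0^T\big(\hat Q_i(X_i-\bar X)^2+R_iu_i^2\big)\dd t+\hat G_i(X_{T,i}-\bar X_T)^2\Big].
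\end{aligned}
\end{equation}

\begin{theorem}\label{lq}
Let $U=[-1,1]$ and $0\leq\beta\leq1$.
\begin{enumerate}
\item[(i)] Suppose that the coefficients and initial states in (\ref{lqgame}) are deterministic and uniformly bounded, with $|B_i|\leq\beta$. They may differ between players. Then $\alpha_N\leq C(\beta+N^{-1/2})$, where $C$ depends only on $T$ and the uniform bound.
\item[(ii)] Let $T=2$, $X_{0,i}=0$, and
\[
\dd X_i=\beta u_i\,\dd t+(\bar X+u_i)\,\dd W^i,\qquad V_i=\tfrac12\E\Big[\int_0^Tu_i^2\,\dd t+(X_{T,i}-\bar X_T)^2\Big].
\]
Then $\alpha_N\geq c(\beta+N^{-1/2})$ for $N\geq N_0$, with absolute constants $c>0$ and $N_0$.
\item[(iii)] If $\beta=0$ in (ii) and only private controls are admitted, then the least $\alpha$ is $O(1/N)$.
\end{enumerate}
\end{theorem}

The players in (ii) are identical. Yet for large $N$ the game has no potential, and for fixed $\beta>0$ its least $\alpha$ does not tend to zero.

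\section{Proof of Main Results}\label{s5}

Call a control \emph{simple} if, for some grid $0=t_0<\cdots<t_m=T$, it is equal on each $(t_k,t_{k+1}]$ to an $\F_{t_k}$-measurable variable with finitely many values. Simple controls are dense in $\mathcal A$.

\paragraph{Proof of Proposition \ref{mart}.}
Stochastic integrals against $W^i$ form a closed subspace of $L^2(\Omega;H)$. By Lemma \ref{feature}(ii), we may therefore assume that $u$ is simple. Let $u^k$ equal $u$ up to $t_k$ and $u^\circ$ afterwards, and put $Y_k=\E[\sn_i^{u^k}\mid\F_{t_k}]$. Then $Y_0=P^\perp e=0$ and $Y_m=\sn_i^u$.

Partition $\Omega$ into finitely many events in $\F_{t_k}$, on each of which $u^{k+1}$ and $u^k$ coincide with deterministic controls $v$ and $v'$. These agree on $[0,t_k]$. By locality and (\ref{star}), on such an event
\[
Y_{k+1}-Y_k=\E[\sn_i^v\mid\F_{t_{k+1}}]-\E[\sn_i^v\mid\F_{t_k}].
\]
Since $\sn_i^v$ is $\F^i_T$-measurable, the right side is a stochastic integral against $W^i$ over $(t_k,t_{k+1}]$. Summing over the events and over $k$ gives the result. \hfill$\Box$

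\paragraph{Proof of Proposition \ref{structure}.}
Relabel the players so that $\bj=(1,\dots,r)$, and write $\Theta=\Theta_{\bj}$.

(i) Fix $t$ and $o$. For $k\neq o$, let $\mathcal R_k$ be the closed span of the vectors $\E[1_EG_k]$, with $E\in\F^k_t$ and $G_k$ as in Definition \ref{probe}. Let $\mathcal R_k^0\subset\mathcal R_k$ be the closed span of the vectors $\E G_k$. Then $\mathcal R_k$ is spanned by $\mathcal R_k^0$ and the vectors $\E[\eta_kG_k]$.

For $k\geq3$ we have $\mathcal R_k^0=M$. For $k\leq2$ we have $\mathcal R_k^0=M_0$ and $\mathcal R_k\perp e$. In both cases $P\mathcal R_k\subset\mathcal R_k^0$, and hence $P^\perp\mathcal R_k\subset\mathcal R_k$. Set $\mathcal R_o=M_t$ and
\[
\mathcal V_{t,o}=L^2(\F^0_t)\otimes\mathcal R_1\otimes\cdots\otimes\mathcal R_r .
\]
Then $\Pi_S$ maps $\mathcal V_{t,o}$ to zero if $o\in S$, and into $\mathcal T_{|S|}$ otherwise. It remains to show that $\Theta$ lies in the closed span of the spaces $\mathcal V_{t,o}$.

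We may assume that the $r+2$ controls in (\ref{theta}) are simple on a common grid. Replace them all by $u^\circ$, which gives $\Theta=0$. Then restore them one grid interval at a time in chronological order, and within each interval one control at a time.

A single step changes one control of one player $o$ on an interval $(t,t']$. All controls before and after this step are determined at time $t$. So there are finitely many events in $\F_t$ on each of which they coincide with deterministic controls. On such an event, condition the change in the tensor product in (\ref{theta}) on $\F_t\vee\F^0_T$. By locality and independence, the result is a tensor product whose $k$-th factor is a conditional expectation given $\F^k_t$. This factor lies in $\mathcal R_k$ for $k\neq o$, and in $M_t$ for $k=o$ by (\ref{star}). The result is $\F_t$-measurable, so its conditional expectation given $\F^0_T$ is $\F^0_t$-measurable. Hence each step changes $\Theta$ by an element of $\mathcal V_{t,o}$.

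(ii) Consider an $S$-public square and $k\notin S$. All factors in (\ref{theta}) except the $k$-th are functions of the noises other than $W^k$. By Proposition \ref{mart}, $\sn_k$ has conditional mean zero given these noises, because $W^k$ remains a Brownian motion when they are added to $\F_0$. Thus $\Pi_{S'}\Theta=0$ unless $S'\subset S$, and (i) gives $\Theta\in\mathcal T_{|S|}$. So $\Ka\perp\mathcal T_s$ implies $c_s(K)=0$.

Conversely, the tensor of a probe is
\[
\tau=\E\Big[1_{E_0}\prod_{k\in S}\eta_k\;G_1\otimes\cdots\otimes G_r\,\Big|\,\F^0_T\Big].
\]
The scalar factor is a linear combination of indicators of the events $B=E_0\cap\bigcap_{k\in S'}E_k$, with $S'\subset S$. Moreover $1_BG_o=F_o^w-F_o^{v_o'}$ for the control $w=1_Bv_o+1_{B^c}v_o'$. Therefore $\tau$ is a linear combination of tensors $\Theta$ of $S$-public squares. So $c_s(K)=0$ implies $\Ka\perp\mathcal T_s$. \hfill$\Box$

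\paragraph{Proof of Proposition \ref{upper}.}
Write $V_i=\sum_SV_i^S$, where $V_i^S$ is obtained by replacing $K\in\mathbb H$ with $\Pi_SK$. The self-adjoint operator $\sum_{|S|<\ell}\Pi_S$ commutes with permutations of the slots. Hence the circulation of a square for the costs $\sum_{|S|<\ell}V_i^S$ is given by (\ref{square}) with $\sum_{|S|<\ell}\Pi_S\Theta_{\bj}$ in place of $\Theta_{\bj}$. It vanishes by Proposition \ref{structure}, so these costs form a potential game. If $c_{r-1}(K)=0$, the same argument and $\Pi_{I_r}\Theta_{\bj}=0$ show that the whole game has a potential.

Now let $|S|=s\geq\ell$. If $1\notin S$, then up to a permutation of the slots of $K$,
\[
V_i^S(\bu)=\frac1{(N-1)_{r-1}}\E\big\langle K,\sm_i\otimes\Sigma_{s,r-1}(\bu;I_N\setminus\{i\})\big\rangle .
\]
Lemma \ref{path} gives $|V_i^S|\leq C\|K\|N^{-s/2}$.

If $1\in S$, the circulation of the costs $V_i^S$ along a path $\gamma$ is, again up to a permutation,
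\[
\frac1{(N-1)_{r-1}}\E\langle K,\mathcal I_{s,r}(\gamma;I_N)\rangle .
\]
For a closed path with $L\leq3N$, Lemma \ref{path} bounds its absolute value by $C\|K\|LN^{-s/2}$. In both cases Lemma \ref{cycle} shows that $V^S$ contributes at most $C\|K\|N^{-s/2}$ to $\alpha_N$. \hfill$\Box$

\paragraph{Proof of Proposition \ref{lower}.}
Let $D\supset\{1,2,o\}$ be the set of $k$ for which $G_k$ is a difference, and let $Q=D\cup S$. Choose disjoint groups $\Gamma_k\subset I_N$, $k\in Q$, each with $n=\lfloor\varepsilon N\rfloor$ players. Every member $a$ of $\Gamma_k$ receives her own copy of the data in slot $k$, and we write $\eta_a$ for her copy of $\eta_k$. Players outside $\bigcup_{k\in D}\Gamma_k$ always use $u^\circ$.

\emph{Step 1: closed paths.} Let $\theta$ assign one of $v_k,v_k'$ to each whole group $\Gamma_k$ with $k\in D\setminus\{1,2\}$. For $0\leq p_1,p_2\leq n$ and $k=1,2$, let the first $p_k$ members of $\Gamma_k$ use $v_k$ and the others $v_k'$. These profiles form a grid. Its boundary is a closed path of length $4n$, whose circulation is the sum of the circulations of its $n^2$ squares.

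Give $\theta$ the sign $(-1)^m$, where $m$ is the number of its primed choices, and sum over $\theta$. By (\ref{square}), the result is $\E\Xi$, where
\[
\Xi=\frac{r-1}{(N-1)_{r-1}}\sum_{\bj:\ j_1\in\Gamma_1,\ j_2\in\Gamma_2}\langle\Ka,Y_{\bj}\rangle .
\]
Here $Y_{\bj}$ is the signed sum over $\theta$ of the tensor product in (\ref{theta}), for the square in which $j_1$ and $j_2$ move. It depends only on the noises of the players in $\bj$, and $\|Y_{\bj}\|_2\leq C$. It vanishes unless $\bj$ meets every $\Gamma_k$ with $k\in D$.

\emph{Step 2: the observers react.} For $B\in\F_t$, repeat Step 1 with $v_o$ replaced by $1_Bv_o+1_{B^c}v_o'$ for every member of $\Gamma_o$. These controls are admissible because $v_o=v_o'$ on $[0,t]$. By locality, $\Xi$ is replaced by $1_B\Xi$, since on $B^c$ a switch in $\Gamma_o$ has no effect. Lemma \ref{cycle} gives $|\E[1_B\Xi]|\leq2^rn\alpha_N$. Taking $B=\{\E[\Xi\mid\F_t]>0\}$ and its complement, we obtain
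\begin{equation}\label{test}
|\E[\psi\Xi]|\leq2^{r+1}n\,\alpha_N\|\psi\|_\infty
\end{equation}
for every bounded complex $\F_t$-measurable $\psi$.

\emph{Step 3: a Riesz product.} With $\mathrm i=\sqrt{-1}$, take
\[
\psi=1_{E_0}\prod_{k\in S}\Big(\prod_{a\in\Gamma_k}\big(1+\mathrm i\,\eta_a/\sqrt n\big)-1\Big).
\]
Each inner product has modulus at most $(1+1/n)^{n/2}<2$, so $|\psi|\leq3^s$. The $\eta_a$ are independent and centered. Conditioning $\psi$ on $W^0$ and the noises of the players in $\bj$ therefore restricts each inner product to $\Gamma_k\cap\bj$. This conditional expectation is bounded by $Cn^{-s/2}$, and it vanishes unless $\bj$ meets every $\Gamma_k$ with $k\in S$. Thus only tuples that meet all the groups contribute to $\E[\psi\Xi]$.

Suppose that $\bj$ meets each group exactly once. Up to a permutation of slots $3,\dots,r$, which leaves $\Ka$ unchanged, $Y_{\bj}$ is then the tensor product of independent copies of $G_1,\dots,G_r$. Hence
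\[
\E[\psi\langle\Ka,Y_{\bj}\rangle]=(\mathrm i/\sqrt n)^s\langle\Ka,\tau\rangle_{\mathbb H}.
\]
For $N\geq4r$ there are at least $n^{|Q|}(N/4)^{r-|Q|}$ such tuples. At most $Cn^{|Q|+1}N^{r-|Q|-1}$ other tuples meet all the groups, and each of them contributes at most $Cn^{-s/2}\|K\|$. Substituting in (\ref{test}) gives
\[
|\langle\Ka,\tau\rangle_{\mathbb H}|\leq C(N/n)^{|Q|-1}n^{s/2}\alpha_N+C(n/N)\|K\|,
\]
with $C$ independent of $\varepsilon$. The proposition follows. \hfill$\Box$

\paragraph{Proof of Theorem \ref{main}.}
Put $\mathcal K_0=\mathcal K$ and $\mathcal K_{s+1}=\{K\in\mathcal K:c_s(K)=0\}$. Choose complements $\mathcal K_s=\mathcal E_s\oplus\mathcal K_{s+1}$. Write $K=K_0+\cdots+K_r$, with $K_s\in\mathcal E_s$ for $s<r$ and $K_r\in\mathcal K_r$. Let $K_{\leq s}=K_0+\cdots+K_s$.

We have $c_s(K)=c_s(K_{\leq s})$, and $c_s$ is a norm on $\mathcal E_0\oplus\cdots\oplus\mathcal E_s$. Equivalence of norms gives, uniformly in $K$ and $N$,
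\[
\sum_{s<r}N^{-s/2}c_s(K)\asymp\sum_{s<r}N^{-s/2}\|K_s\|.
\]
Proposition \ref{upper} yields $\alpha_N(K_s)\leq CN^{-s/2}\|K_s\|$ for $s<r$, and $\alpha_N(K_r)=0$. This proves the upper bound.

By Proposition \ref{structure}(ii), the functionals $K\mapsto\langle\Ka,\tau\rangle_{\mathbb H}$ of probes of order at most $s$ separate the points of $\mathcal E_0\oplus\cdots\oplus\mathcal E_s$. So finitely many of them define a norm on this space. Apply Proposition \ref{lower} to these probes, and fix $\varepsilon$ so small that its last term can be absorbed. For all $N$ beyond a threshold independent of $K$, we obtain
\begin{equation}\label{low}
N^{-s/2}\|K_s\|\leq CN^{-s/2}\|K_{\leq s}\|\leq C\alpha_N(K_{\leq s}).
\end{equation}
Consequently
\[
\alpha_N(K_{\leq s-1})\leq\alpha_N(K_{\leq s})+\alpha_N(K_s)\leq C\alpha_N(K_{\leq s}).
\]
Since $\alpha_N(K_{\leq r-1})=\alpha_N(K)$, downward induction gives $\alpha_N(K_{\leq s})\leq C\alpha_N(K)$ for all $s$. Summing (\ref{low}) proves the lower bound. \hfill$\Box$

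\paragraph{Proof of Corollary \ref{emp}.}
Group the tuples $(i,j_2,\dots,j_r)$ according to which entries coincide. A pattern with $d$ distinct entries contributes $N^{1-r}(N-1)_{d-1}$ times an average over distinct indices. Its kernel is obtained by identifying variables. After adding dummy variables and symmetrizing, this kernel satisfies (A2).

The game thus has the form (\ref{cost}) with kernel $K^{[N]}=\sum_{p=0}^{r-1}N^{-p}K^p$, for fixed kernels $K^p$. For each $s$, either $c_s(K^{[N]})=0$ for all $N$, or $c_s(K^{[N]})\asymp N^{-p}$, where $p$ is the first index with $c_s(K^p)>0$. Apply Theorem \ref{main} to the span of the $K^p$. \hfill$\Box$

\paragraph{Proof of Corollary \ref{vol}.}
We use the map $\zeta$ of (\ref{zeta}), whose values lie in $H^{(0)}\oplus H^{(1)}\oplus H^{(2)}=\R\oplus\R\oplus L^2(\R)$. We have $h(x)=\langle\hat h,\zeta(x_1)\otimes\cdots\otimes\zeta(x_r)\rangle$. The component of $\hat h$ in $H^{(a)}=\bigotimes_kH^{(a_k)}$ is $h_a$ divided by positive weights. For a probe,
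\[
\langle\Ka,\tau\rangle_{\mathbb H}=\mathbb P(E_0)\langle\hat h,z_1\otimes\cdots\otimes z_r\rangle,
\]
where the $z_k$ are now computed with $\zeta(X_T)$ in place of $F$.

Since $X$ is a martingale, the vectors $\E[\zeta(X^v_T)-\zeta(X^{v'}_T)]$ lie in $H^{(2)}$. For $0<t<T$, those with $v=v'$ on $[0,t]$ span a dense subspace of $H^{(2)}$. To see this, let $\vartheta\in H^{(2)}$ be orthogonal to them, and put $\varphi(x)=\langle\vartheta,\zeta(x)\rangle$. Use the control $u_+$ up to time $t$, and then $u_+$ or $u_-$ according to the value of $X_t$. This gives
\[
\E\varphi(x+u_+W_{T-t})=\E\varphi(x+u_-W_{T-t})\quad\text{for all }x.
\]
The Fourier transform of the tempered distribution $\varphi$ is thus annihilated by a smooth function whose only zero is a double zero at the origin. Hence $\varphi$ is affine, and $w\vartheta=\varphi''=0$.

Next, $\E\zeta(X_T^{u^\circ})$ lies in $H^{(0)}\oplus H^{(2)}$ and has first coordinate $1$. The vectors $z_k$ with $k\in S$ lie in $H^{(1)}\oplus H^{(2)}$. Their $H^{(1)}$ component is nonzero for $v_k=u_+$, $v_k'=u_-$ and $E_k=\{W^k_t>0\}$.

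It follows that the tensors $z_1\otimes\cdots\otimes z_r$ of probes of order at most $s$ have as closed span the sum of certain $H^{(a)}$. The indices that occur are those with $a_1,a_2\geq1$, with at most $s$ entries equal to $1$, and with some entry equal to $2$. The last condition can be ignored, because $h_a=0$ by antisymmetry when $a_1=a_2=1$. Proposition \ref{structure}(ii) now gives the formula for the rank. For $r=2$, note that $\partial_1\partial_2h\equiv0$ exactly when all four $h_a$ vanish. \hfill$\Box$

\paragraph{Proof of Theorem \ref{lq}.}
Put $\delta=\beta+N^{-1/2}$.

(i) Gronwall's inequality gives $\sup_{t,i}\|X_{t,i}\|_2\leq C$. Let $x$ solve the deterministic system obtained by deleting the control and the noise from (\ref{lqgame}). The matrix $(A_i1_{i=j}+\bar A_i/N)_{ij}$ is bounded as an operator on $\ell^1$. So the column sums $\psi_j(t,s)$ of its fundamental solution are bounded. Writing $\varsigma_j$ for the diffusion coefficient of $X_j$, we have
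\[
\bar X_t-\bar x_t=\frac1N\sum_j\int_0^t\psi_j(t,s)\big(B_ju_j\,\dd s+\varsigma_j\,\dd W^j_s\big),\qquad\text{hence}\quad\|\bar X_t-\bar x_t\|_2\leq C\delta .
\]
By Gronwall's inequality, replacing $\bar X$ with $\bar x$ in the dynamics and the cost changes $V_i$ by at most $C\delta$. The new cost depends only on $u_i$, and such costs form a potential game.

(ii) Here $\bar x=0$. Put $Y_{t,i}=\int_0^tu_i(\beta\,\dd s+\dd W^i)$ and $\xi_i=\int_0^T\bar X\,\dd W^i$. Then $X_{T,i}=Y_{T,i}+\xi_i$ and $\|\bar X_t-\bar Y_t\|_2\leq C\delta N^{-1/2}$. Expanding the square gives
\begin{equation}\label{expand}
V_i=V_i^0+\tilde V_i+\E\Big[\xi_i\Big(\beta\int_0^Tu_i\,\dd t-\bar X_T\Big)\Big]+O(\delta N^{-1/2}),\qquad\tilde V_i=\E\int_0^Tu_i\bar Y\,\dd t,
\end{equation}
where
\[
V_i^0=\tfrac12\E\Big[\int_0^Tu_i^2\,\dd t+Y_{T,i}^2\Big]+\tfrac12\E\Big[\int_0^T\bar X^2\,\dd t+\bar X_T^2\Big]-\E[Y_{T,i}\bar Y_T].
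\]
The three terms of $V_i^0$ are an individual cost, a common cost and a symmetric pair interaction. So $V^0$ is a potential game. The last two terms in the expansion (\ref{expand}) are $O(\delta^2)$. For deterministic controls they are also $O(N^{-1/2})$, since $\xi_i$ is centered and $\bar X_T$ has variance $O(1/N)$.

Take disjoint groups $\Gamma_1,\Gamma_2$ of size $n=\lfloor N/2\rfloor$, and let any remaining player use $0$. Let $\chi$ be either $1$ or the sign of $\sum_{j\in\Gamma_1}W^j_1$. For $a_i\in\{0,1\}$, let $u_i=a_i1_{[0,1]}$ on $\Gamma_1$ and $u_i=a_i\chi1_{(1,2]}$ on $\Gamma_2$. Then, for $i\in\Gamma_k$,
\[
\tilde V_i=\frac{\beta a_i}{2N}\sum_{j\in\Gamma_k}a_j+1_{k=2}\,\frac{\mu a_i}N\sum_{j\in\Gamma_1}a_j,\qquad\mu=\E[\chi(\beta+W^j_1)]\quad(j\in\Gamma_1).
\]
The first term has a potential. One player at a time, switch $\Gamma_1$ on, then $\Gamma_2$ on, then $\Gamma_1$ off, then $\Gamma_2$ off. This closed path has length $4n$, and its circulation for $\tilde V$ is $\mu n^2/N$. The two choices of $\chi$ give $\mu=\beta$ and $\mu=\sqrt{2/(\pi n)}$. By Lemma \ref{cycle},
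\[
\alpha_N\geq\beta/12-CN^{-1/2}\qquad\text{and}\qquad\alpha_N\geq cN^{-1/2}-C\delta^2 .
\]
If $\beta\geq24CN^{-1/2}$, use the first bound. Otherwise $\delta^2=O(1/N)$, and the second bound gives the result.

(iii) For $\beta=0$ and private controls, $Y_j$ is centered and independent of $u_i$ when $j\neq i$. So $\tilde V_i$ depends only on $u_i$, and the error in (\ref{expand}) is $O(1/N)$. \hfill$\Box$

\paragraph{Concluding remarks.}
Theorem \ref{main} reduces the order of the least $\alpha$ to a question about $r$ players. It requires identical decoupled dynamics and interactions of finite order, and its constants depend on the dynamics and on the space of kernels. Coupled dynamics are treated here only in the LQ case. The optimal $\alpha$-potential function given by Lemma \ref{cycle} is an infimum over paths. We do not know when the cost of a standard control problem achieves the same order.

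\section{Appendix: Proofs of Technical Lemmas}\label{s6}

\paragraph{Proof of Lemma \ref{cycle}.}
Let $\omega$ be the supremum. The increments of any $\Phi$ cancel along a closed path, so $\omega\leq\alpha_N$. Suppose $\omega<\infty$ and fix a profile $\mathbf z$. Define $\Phi(\bu)$ as the infimum of $\mathcal C(\gamma)+\omega L$ over paths from $\mathbf z$ to $\bu$. Appending a fixed return path shows that this infimum is finite. Appending one deviation gives
\[
\Phi(u_i',u_{-i})-\Phi(\bu)\leq V_i(u_i',u_{-i})-V_i(\bu)+\omega .
\]
Exchanging $u_i$ and $u_i'$ shows that $\alpha_N\leq\omega$.

Finally, cut a closed path of length $L>3N$ into at most $2L/N$ pieces of length at most $N$. Join each cut point to $\mathbf z$ by a path of length at most $N$. Each joining path is traversed once in each direction. So $\mathcal C(\gamma)$ is a sum of at most $2L/N$ circulations of closed paths of length at most $3N$. \hfill$\Box$

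\paragraph{Proof of Lemma \ref{feature}.}
Choose $q$ valid for all of $\mathcal K$, and put $w(y)=(1+|y|)^{q+1}$. Let $\rho(x,y)=|x-y|$ if $y$ lies between $0$ and $x$, and $\rho(x,y)=0$ otherwise. Define
\begin{equation}\label{zeta}
\zeta(x)=\big(1,\ x,\ w(\cdot)\rho(x,\cdot)\big)\in H_1=\R\oplus\R\oplus L^2(\R).
\end{equation}
Taylor's formula reads $\varphi(x)=\langle(\varphi(0),\varphi'(0),\varphi''/w),\zeta(x)\rangle$. Applying it in each variable gives
\[
g(x)=\Big\langle\hat g,\bigotimes_k\zeta(x_k)\Big\rangle,\qquad f(t,x)=\Big\langle\hat f_t,\bigotimes_k\zeta(x_k)\Big\rangle,\qquad|\hat g|+|\hat f_t|\leq C\Lambda .
\]
Also $|\zeta(x)-\zeta(x')|\leq C|x-x'|(1+|x|+|x'|)^{q+2}$. Standard SDE estimates show that $\zeta(X_t)$ is bounded and continuous in $u$ in every $L^p$, uniformly in $t$. They also give $\|\zeta(X_t)-\zeta(X_{t'})\|_p\leq C_p|t-t'|^{1/2}$.

Let $(\chi_m)$ be the Haar basis of $L^2(0,T)$, and let $j(m)$ be the level of $\chi_m$, with level $0$ for the constant function. Fix $\theta$ with $(r-1)/(2r)<\theta<1/2$, and put
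\[
Y=\Big(2^{\theta j(m)}\int_0^T\zeta(X_t)\chi_m(t)\,\dd t\Big)_m\in\ell^2\otimes H_1 .
\]
By Minkowski's inequality, the block of $Y$ at level $j$ has $L^p$ norm at most $C_p2^{(\theta-1/2)j}$. Hence $Y$ is also bounded and continuous in $u$ in every $L^p$.

Let $y_n(t)=(2^{-\theta j(m)}\chi_m(t)1_{j(m)\leq n})_m\in\ell^2$. Only levels with $2^{-j}T\geq|t-t'|$ contribute to $\langle y_n(t),y_n(t')\rangle$, so this inner product is at most $C|t-t'|^{2\theta-1}$ in absolute value. Therefore $K_n=\int_0^Ty_n(t)^{\otimes r}\otimes\hat f_t\,\dd t$ satisfies
\[
|K_n|^2\leq C\Lambda^2\int_0^T\!\!\int_0^T|t-t'|^{-r(1-2\theta)}\,\dd t\,\dd t'\leq C\Lambda^2 .
\]
The $K_n$ are coordinate truncations of one array, so they converge in $(\ell^2\otimes H_1)^{\otimes r}$. The pairing $\langle K_n,Y_1\otimes\cdots\otimes Y_r\rangle$ is the running cost with each $\zeta(X_{\cdot,k})$ replaced by its Haar partial sum. These sums converge uniformly because the paths are continuous. So $\lim K_n$ represents the running cost.

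Finally let $F'=(\zeta(X_T),Y)$, adjoin an orthogonal unit vector $e$, and put $F=e+F'-\E F'(X^{u^\circ})$. Then $F'$ is a bounded linear function of $F$, so $K$ has a representative in $\mathbb H$. Symmetrizing it in slots $2,\dots,r$ completes the proof. \hfill$\Box$

\paragraph{Proof of Lemma \ref{path}.}
By Proposition \ref{mart}, each $\sn_k$ is the terminal value of a martingale driven by $W^k$ and starting at zero. Tensor products of these martingales over distinct players have no It\^o correction, and are again martingales.

Let $\sn_{k,l}$ be values of $\sn_k$ for various controls, and let $A_{k,l}$ be continuous Hilbert-valued martingales. Then
\begin{equation}\label{bdg}
\Big\|\sum_k\sum_l\int_0^TA_{k,l}\otimes\dd\sn_{k,l}\Big\|_p\leq C_p\Big(\sum_k\Big(\sum_l\|A_{k,l}(T)\|_{2p}\Big)^2\Big)^{1/2}.
\end{equation}
Indeed, the quadratic variation of the sum is at most $\sum_k\big(\sum_l\sup_t|A_{k,l}(t)|\,[\sn_{k,l}]_T^{1/2}\big)^2$. The Burkholder--Davis--Gundy inequality in Hilbert space \cite{MR} states that $\|\sup_t|Y_t|\|_p$ and $\|[Y]_T^{1/2}\|_p$ are comparable for martingales $Y$ starting at zero. Together with the inequalities of Minkowski, H\"older and Doob, and Lemma \ref{feature}(ii), it gives (\ref{bdg}). The order of the slots is immaterial.

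All inductions below are carried out for every $p$ and $J$ at once. By It\^o's formula, $\Sigma_{s,s}(\bu;J)$ is a sum of $s$ slot permutations of $\sum_{k\in J}\int\Sigma_{s-1,s-1}(\bu;J\setminus\{k\})\otimes\dd\sn_k$. So (\ref{bdg}) gives a factor $C\sqrt N$ for each $\sn$ slot. The triangle and H\"older inequalities give a factor $CN$ for each $\sm$ slot. This proves the first bound.

For the second bound we use induction on $d$. The sum $\mathcal I_{1,1}=\sum_{k\in J}(\sn_k^L-\sn_k^0)$ has at most $L$ nonzero terms. Its norm is thus at most $C\sqrt L$, and it vanishes if $\gamma$ is closed.

Let $d\geq2$, and suppose that player $k$ moves $\nu_k$ times. Removing her moves cuts $\gamma$ into paths $\gamma_{k,0},\dots,\gamma_{k,\nu_k}$. On $\gamma_{k,l}$ her variables have fixed values $\sn_{k,l}$ and $\sm_{k,l}$. Put
\[
s'=\min\{s,d-1\},\qquad\Delta=N^{d-1-s'/2},\qquad a_k=\sum_{l=0}^{\nu_k}\big\|\mathcal I_{s',d-1}(\gamma_{k,l};J\setminus\{k\})\big\|_{2p}.
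\]
The induction hypothesis and the Cauchy--Schwarz inequality give $a_k\leq C\Delta\big((\nu_k+1)L/N\big)^{1/2}$. If $\gamma$ is closed and $\nu_k=0$, the induction hypothesis gives $a_k\leq C\Delta L/N$. Since $\sum_k(\nu_k+1)\leq4N$ and $\sum_{k:\nu_k\geq1}(\nu_k+1)\leq2L$, we obtain, for both values of $\delta$,
\begin{equation}\label{ak}
\Big(\sum_{k\in J}a_k^2\Big)^{1/2}\leq C\delta\sqrt N\,\Delta .
\end{equation}

\emph{Case $d>s$.} We have
\[
\mathcal I_{s,d}(\gamma;J)=\sum_{k\in J}\sum_l\mathcal I_{s,d-1}(\gamma_{k,l};J\setminus\{k\})\otimes\sm_{k,l}.
\]
By (\ref{ak}), its norm is at most $C\sum_ka_k\leq C\delta N\Delta=C\delta N^{d-s/2}$.

\emph{Case $d=s$.} Apply It\^o's formula to $\mathcal I_{s,s}(\gamma;J)$. A differential in one of the slots $2,\dots,s$ produces a slot permutation of
\[
\sum_{k\in J}\sum_l\int\mathcal I_{s-1,s-1}(\gamma_{k,l};J\setminus\{k\})\otimes\dd\sn_{k,l}.
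\]
By (\ref{bdg}) and (\ref{ak}), its norm is at most $C\delta\sqrt N\Delta=C\delta N^{s/2}$.

For the first slot, let $\Sigma^{k,l}$ be the value of $\Sigma_{s-1,s-1}(\cdot\,;J\setminus\{k\})$ at the $l$-th move of player $k$. Let $\Sigma^{k,0}$ and $\Sigma^{k,\nu_k+1}$ be its values at the two ends of $\gamma$. For each $k\in J$ with $\nu_k\geq1$, summation by parts gives
\begin{align*}
\sum_{l=1}^{\nu_k}\dd(\sn_{k,l}-\sn_{k,l-1})\otimes\Sigma^{k,l}
={}&\dd\sn_{k,\nu_k}\otimes\Sigma^{k,\nu_k+1}-\dd\sn_{k,0}\otimes\Sigma^{k,0}\\
&-\sum_{l=0}^{\nu_k}\dd\sn_{k,l}\otimes\big(\Sigma^{k,l+1}-\Sigma^{k,l}\big).
\end{align*}
The increment $\Sigma^{k,l+1}-\Sigma^{k,l}$ is a sum of $s-1$ slot permutations of $\mathcal I_{s-1,s-1}(\gamma_{k,l};J\setminus\{k\})$. So (\ref{bdg}) and (\ref{ak}) also control the last sum. The two boundary terms cancel if $\gamma$ is closed. Otherwise they occur for at most $L$ players. By (\ref{bdg}) and the first bound of the lemma, they then contribute at most $C\sqrt L\,\Delta=C(L/N)^{1/2}N^{s/2}$. This completes the induction. \hfill$\Box$

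\end{document}
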